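# FINITE CONVERGENCE IS NOT GENERIC FOR POLYNOMIAL OPTIMIZATION PROBLEMS WITH NONCOMMUTING VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest eigenvalue of a noncommutative (nc) polynomial on the nc ball is given by one level of the sum of hermitian squares hierarchy, and it is attained at a tuple of matrices. We show that without convexity both conclusions fail on open sets of problems. There are two main results.

(1) Consider a bounded set defined by one quadratic inequality with complex coefficients, strict at the origin. Either conclusion holds, even just for a dense set of quadratic objectives, if and only if the set is convex.

(2) For every number $n\ge2$ of variables, over $\mathbb R$ and over $\mathbb C$, there is a nonempty *open* set of archimedean problems with two constraints for which the hierarchy converges to the optimum, no level is exact, and no tuple of matrices is optimal. Constraint degree 18 suffices over $\mathbb R$, and degree 2 over $\mathbb C$. Thus Nie's theorem on generic finite convergence is false for noncommuting variables.

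The proofs combine a second order optimality condition with a count of the eigenvalues of a Lagrange multiplier.

*2020 Mathematics Subject Classification.* Primary 90C22, 14P10; Secondary 13J30, 47A63, 90C46.

*Key words and phrases.* Noncommutative polynomial, sum of hermitian squares, semidefinite programming, finite convergence, genericity.

## 1. Introduction

The smallest eigenvalue of an nc polynomial under polynomial constraints is approximated by a hierarchy of semidefinite programs (SDPs) [HM04, PNA10]. In practice one solves these SDPs in turn, hoping that some level is exact and yields optimal matrices. This paper asks whether that hope is justified for typical data.

**1.1. Motivation.** Two results suggest that it is. Cafuta, Klep and Povh [CKP12] proved that on the nc ball and the nc polydisc a single SDP is exact for every objective, and that optimal matrices can always be extracted. Helton, Klep and McCullough [HKM12] extended the underlying Nichtnegativstellensatz to convex sets; see [JKV26] for rational and operator-valued versions. For commuting variables and arbitrary constraints, Nie [Nie14] proved that finite convergence is *generic*: once the degrees are fixed, Lasserre's hierarchy terminates for all archimedean problems outside a proper algebraic subset of the coefficient space.

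The nc hierarchy does not always terminate. This follows from undecidability results for tensor products of free algebras [MSZ23] and for nonlocal games [FKM+25]. Also, no fixed level is exact for all objectives in the simplest Bell scenario [Cha26, Pak26]. These examples are built on exact commutation relations, and they are compatible with an nc version of Nie's theorem. Indeed, [Pak26] traces its example to a degenerate point where Nie's hypotheses fail.

**1.2. Contribution.** Our first result is a converse to the theorem on the ball. Let $g$ be a hermitian quadratic with complex coefficients, with $g(0)>0$ and a bounded solution set. If this set is not convex, then all quadratic objectives near $-g$ lack both a matrix optimizer and an exact certificate (Theorem 4.1). If the quadratic form of $-g$ has two negative eigenvalues, the same holds for *every* nonconstant linear objective. The commutative collapse of each such set is an ellipsoid.

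Our second result is that generic finite convergence fails (Theorem 5.1). We construct open sets of problems, with all coefficients of the objective and of both constraints free to vary, on which the hierarchy converges but never terminates. This works in any number $n\ge2$ of real or complex variables, for objectives of any positive degree, once one constraint is allowed degree at least 18. Over $\mathbb C$ it works for quadratic data when $n\ge2$, and for every constraint degree at least 2 when $n\ge4$. Matrices approach the optimum in all these problems but never reach it.

Both results come from one mechanism. A matrix optimizer or an exact certificate produces a Lagrange multiplier of finite rank. Adding one dimension to the optimizer gives a second order condition, which in our problems forces the rank to be infinite.

Several ingredients are known. First order conditions in nc optimization are developed in [AKG+23]. Our second order condition is an nc form of the one for nonlinear SDPs [Sha97]. Negative squares of nc Hessians are used to detect nonconvexity in [DHM07], and small dilations are a standard tool for nc extreme points [EHKM18]. Lemma 2.3 is a quasicentral approximation argument as in [LS12]. To our knowledge the rank counts in §4 and §5 are new.

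**1.3. Reader's guide.** Section 2 fixes notation and isolates a well-behaved class of constraints. The multiplier is constructed in §3. Quadratic inequalities are treated in §4, and genericity in §5.

## 2. Notation and Preliminaries

**2.1. Polynomials and the hierarchy.** Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. We work in the free $*$-algebra over $\mathbb K$ on self-adjoint letters $X_1,\dots,X_n$. The real vector space of hermitian polynomials of degree at most $d$ is denoted by $\operatorname{Sym}_d$.

Let $S$ be a finite set of hermitian polynomials. Then $\mathcal D_S^\infty$ is the class of tuples $X$ of bounded self-adjoint operators, on nonzero Hilbert spaces over $\mathbb K$, with $s(X)\succeq0$ for all $s\in S$. Its finite-dimensional members form $\mathcal D_S$. A class of tuples is *bounded* if $\|X\|:=\max_j\|X_j\|$ is bounded on it.

The quadratic module $M_S$ consists of the finite sums of terms $p^*sp$ with $s\in S\cup\{1\}$. Using only terms of degree at most $2k$ gives $M_{S,k}$. The module is *archimedean* if it contains $R^2-\sum_jX_j^2$ for some $R$. For hermitian $f$ put
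$$f_\star=\inf\{\langle f(A)\xi,\xi\rangle : A\in\mathcal D_S,\ \|\xi\|=1\},\qquad f^{(k)}=\sup\{\lambda: f-\lambda\in M_{S,k}\}.$$
The number $f^{(k)}\le f_\star$ is the value of the $k$th SDP of the hierarchy.

**Theorem 2.1** (Helton and McCullough [HM04]; see also [PNA10]). *If $M_S$ is archimedean and $f\succeq c$ on $\mathcal D_S^\infty$ for some $c>0$, then $f\in M_S$.*

We call the problem $(f,S)$ **finitely solvable** if at least one of the following holds:

- the infimum $f_\star$ is attained on $\mathcal D_S$;
- $f-f_\star\in M_S$.

**2.2. Regular constraints.** A *center* for a tuple $X$ is a tuple $C=\sum_kB_k\chi_k$ on the same space. Here $B_k\in\mathbb R^n$, and the $\chi_k$ are finitely many orthogonal projections with sum 1. The simplest center is $C=0$. Given a center, write $X_{[t]}=C+t(X-C)$.

**Definition 2.2.** The set $S=\{g\}\cup S'$ is **regular** if $\mathcal D_S^\infty$ is nonempty and bounded, and there is $c>0$ such that every $X\in\mathcal D_S^\infty$ has a center with
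$$g(X_{[t]})\succeq c(1-t),\qquad h(X_{[t]})\succeq c\qquad(h\in S',\ 0\le t\le1).\tag{1}$$

So only $g$ can be active. The members of $S'$ may serve to make $M_S$ archimedean.

**Lemma 2.3.** *Suppose $X$ has a center satisfying (1). For every unit vector $\xi$ and every polynomial $p$, the number $\langle p(X)\xi,\xi\rangle$ is a limit of numbers $\langle p(A)\xi,\xi\rangle$, where $A\in\mathcal D_S$ acts on a subspace containing $\xi$.*

*Proof.* Let $V_0$ be spanned by the vectors $\chi_k\xi$, and let $V_{i+1}$ be spanned by $V_i$ and all $\chi_kX_jV_i$. These spaces are finite-dimensional and invariant under each $\chi_k$. Let $P_i$ be the projection onto $V_i$ and put $T_m=\frac1m\sum_{i=m}^{2m-1}P_i$. Since
$$(1-P_i)X_jP_i=(P_{i+1}-P_i)X_j(P_i-P_{i-1}),$$
we have $\|[T_m,X_j]\|\le2\|X\|/m$. Moreover, $T_m$ commutes with $C$.

Fix $0<s<1$ and set $A^{(m)}=C+sT_m(X-C)T_m$. Consider the C\*-algebra of bounded sequences of operators modulo null sequences, complexifying first if $\mathbb K=\mathbb R$. In it, $(T_m)$ is a positive contraction commuting with $X$ and $C$. It therefore induces a $*$-homomorphism on $C([0,1],C^*(X,C))$ that sends the function $t\mapsto g(X_{[st^2]})$ to the class of $(g(A^{(m)}))$. This function is bounded below by $c(1-s)$, so $g(A^{(m)})\succeq0$ for large $m$. The same argument applies to each $h\in S'$.

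The space $V_{2m}$ reduces $A^{(m)}$, and $p(A^{(m)})\xi=p(X_{[s]})\xi$ for $m\ge\deg p$. Restrict to $V_{2m}$ and let $s\to1$. ∎

**Proposition 2.4.** *Let $S$ be regular and $f$ hermitian.*

1. *$f_\star$ is the minimum of $\langle f(X)\xi,\xi\rangle$ over $X\in\mathcal D_S^\infty$ and unit vectors $\xi$.*
2. *Each $M_{S,k}$ is closed. In particular, $f^{(k)}=f_\star$ implies $f-f_\star\in M_{S,k}$.*
3. *If $M_S$ is archimedean, then $f^{(k)}\to f_\star$.*

*Proof.* The infimum over operators equals $f_\star$ by Lemma 2.3, and it is attained at an ultraproduct of a minimizing sequence. This proves the first statement, and the third follows from Theorem 2.1.

Taking $t=0$ in (1) gives a scalar point at which all constraints are positive. They remain positive definite in a norm neighborhood of this point, in all matrix sizes. A polynomial vanishing on such a neighborhood is zero. Hence $\sum p_i^*s_ip_i=0$ forces all $p_i=0$. By Carathéodory's theorem, $M_{S,k}$ is thus the image of a homogeneous quadratic map between finite-dimensional spaces that vanishes only at 0. Such a map is proper, so its image is closed, as in [CKP12, Proposition 3.12]. ∎

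Call a hermitian polynomial $g_0$ a **model** if it is positive at some scalar point and there is $\rho$ with the following property. Every operator tuple $X$ with $g_0(X)\succeq-1$ has a center such that
$$\|X\|,\|C\|\le\rho,\qquad g_0(X_{[t]})-t^2g_0(X)\succeq\tfrac12(1-t)\quad(0\le t\le1).\tag{2}$$

**Lemma 2.5.** *Let $g_0\in\operatorname{Sym}_e$ be a model, and let $h_0=R^2-\sum_jX_j^2$ with $R^2>n\rho^2$. For all $(g,h)$ near $(g_0,h_0)$ in $\operatorname{Sym}_e\times\operatorname{Sym}_2$, the set $S=\{g,h\}$ is regular, $M_S$ is archimedean, and $g_0\succeq-1$ on $\mathcal D_S^\infty$.*

*Proof.* For $h$ near $h_0$, the polynomial $R^2+1-\frac12\sum_jX_j^2-h$ has a positive definite Gram matrix. So $M_S$ is archimedean, and $\mathcal D_S^\infty$ has a bound independent of $(g,h)$. For $g$ near $g_0$ it follows that $g_0\succeq-1$ on $\mathcal D_S^\infty$. Thus $\|X_{[t]}\|\le\rho$ for $X\in\mathcal D_S^\infty$, and $h(X_{[t]})$ is uniformly positive.

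Put $\tilde g=g-g_0$. The function $\tilde g(X_{[t]})-t^2\tilde g(X)$ vanishes at $t=1$, and its Lipschitz constant in $t$ is at most $1/4$ when $\tilde g$ is small. Therefore
$$g(X_{[t]})\succeq g(X_{[t]})-t^2g(X)\succeq\tfrac14(1-t).$$
Finally, a scalar point with $g_0>0$ remains feasible. ∎

**2.3. Quadrics.** A **bounded quadric** is a polynomial $g\in\operatorname{Sym}_2$ over $\mathbb C$ with $g(0)>0$ and $\mathcal D_g$ bounded. Write its quadratic part as $-a(X)$, where $a=(a_{jk})$ is a hermitian matrix and
$$a(X)=\sum_{j,k}a_{jk}X_jX_k,\qquad a[\beta]=\sum_{j,k}a_{jk}\beta_j\overline{\beta_k}\quad(\beta\in\mathbb C^n).$$

Since the scalar solutions are bounded, the real part of $a$ is positive definite. After translating the variables and rescaling $g$, we may and do assume that $g=1-a(X)$. The matrix $a$ itself can be indefinite.

Now $g(tX)-t^2g(X)=1-t^2$. Lemma 2.3, with center 0 and $p=X_j^2$, shows that $\mathcal D_g^\infty$ is bounded. The tuples with $g\succeq-1$ form $\sqrt2\,\mathcal D_g^\infty$, so $g$ is a model. Moreover, $\{g\}\cup S'$ is regular whenever $S'$ is *strictly redundant*, meaning that $S'$ is finite and its members are bounded below by a positive constant on $\mathcal D_g^\infty$.

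## 3. Multipliers of finite rank

**3.1. Adding one dimension.** Let $X$ act on $\mathcal H$, and let $B\in\mathbb R^n$ and $b=(b_1,\dots,b_n)\in\mathcal H^n$. On $\mathcal H\oplus\mathbb K$ consider
$$A_j(t)=\begin{bmatrix}X_j&tb_j\\ tb_j^*&B_j\end{bmatrix}.$$
For a hermitian polynomial $p=\sum_wp_ww$, block multiplication gives
$$p(A(t))=\begin{bmatrix}p(X)+t^2p_B''(b)+O(t^3)&tp_B'(b)+O(t^2)\\ tp_B'(b)^*+O(t^2)&p(B)+O(t^2)\end{bmatrix},\tag{3}$$
where
$$p_B'(b)=\sum_{w=uX_jz}p_w\,z(B)\,u(X)b_j,\qquad p_B''(b)=\sum_{w=uX_jzX_kv}p_w\,z(B)\,u(X)b_jb_k^*v(X).\tag{4}$$
The sums run over all words $w$ and all their factorizations of the indicated form. Note that $p_B'(b)\in\mathcal H$ is linear in $b$. We write $Dp(X)[U]$ for the derivative of $p$ at $X$ in the direction of a self-adjoint tuple $U$.

**3.2. Optimality conditions.** Both kinds of finite solvability lead to the same conclusion.

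**Proposition 3.1.** *Let $S=\{g\}\cup S'$ be regular and $(f,S)$ finitely solvable. Then there are $X\in\mathcal D_S^\infty$ on a space $\mathcal H$, a unit vector $\xi$ with $\langle f(X)\xi,\xi\rangle=f_\star$, and an operator $\Lambda\succeq0$ of finite rank with $g(X)\Lambda=0$, such that*
$$\langle Df(X)[U]\xi,\xi\rangle=\operatorname{tr}\big(\Lambda\,Dg(X)[U]\big)\tag{5}$$
*for all $U$, and*
$$\operatorname{tr}\big(\Lambda g_B''(b)\big)\le\langle f_B''(b)\xi,\xi\rangle+\frac{\|\Lambda^{1/2}g_B'(b)\|^2}{g(B)}\tag{6}$$
*for all $b\in\mathcal H^n$ and all scalar points $B\in\mathcal D_S$ with $g(B)>0$.*

*Proof. Case 1: $f_\star$ is attained at a matrix tuple $X$ and a unit vector $\xi$.* Let $\mathcal N=\ker g(X)$. Choose a direction $U$, points $B^1,\dots,B^m$ as in the statement, and $b^1,\dots,b^m\in\mathcal H^n$. Let $A(t)$ act on $\mathcal H\oplus\mathbb K^m$, with upper left block $X+t^2U$, off-diagonal columns $tb^i$, and lower right block $\operatorname{diag}(B^1,\dots,B^m)$.

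Expanding as in (3), the Schur complement of the lower right block of $g(A(t))$ is $g(X)+t^2Q+O(t^3)$, and $\langle f(A(t))\xi,\xi\rangle=f_\star+t^2\varphi+O(t^3)$. Here
$$Q=Dg(X)[U]+\sum_i\Big(g_{B^i}''(b^i)-\frac{g_{B^i}'(b^i)g_{B^i}'(b^i)^*}{g(B^i)}\Big),$$
$$\varphi=\Big\langle\Big(Df(X)[U]+\sum_if_{B^i}''(b^i)\Big)\xi,\xi\Big\rangle.$$

Suppose the compression $Q_{\mathcal N}$ of $Q$ to $\mathcal N$ is positive definite, a condition that is vacuous when $\mathcal N=0$. Then $g(A(t))\succeq0$ for small $t$, and the constraints in $S'$ hold by continuity. Optimality gives $\varphi\ge0$.

The pairs $(Q_{\mathcal N},\varphi)$ form a convex cone, since directions can be added and lists concatenated. This cone misses the open cone $\{Q_{\mathcal N}\succ0,\ \varphi<0\}$. By separation there are $\tau\ge0$ and $\Lambda\succeq0$ supported on $\mathcal N$, not both zero, such that $\tau\varphi\ge\operatorname{tr}(\Lambda Q)$ for all choices.

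For $m=0$ and $U=C-X$, condition (1) gives $Q_{\mathcal N}\succeq c$. Hence $\tau>0$, and we scale to $\tau=1$. Taking $m=0$ and $\pm U$ yields (5). Taking $m=1$ and $U=0$ yields (6).

*Case 2: $f-f_\star\in M_S$.* Write
$$f-f_\star=\sum_ip_i^*gp_i+\sum_jq_j^*h_jq_j,\qquad h_j\in S'\cup\{1\}.\tag{7}$$
Take an operator minimizer $(X,\xi)$ from Proposition 2.4, and put $v_i=p_i(X)\xi$. Every term in (7) has expectation zero at $\xi$, so $g(X)v_i=0$ and $q_j(X)\xi=0$. Set $\Lambda=\sum_iv_iv_i^*$. Differentiating (7) at $X$ gives (5).

Next evaluate (7) at the tuple $A(t)$ of §3.1 and the vector $\xi\oplus0$. The left side is $t^2\langle f_B''(b)\xi,\xi\rangle+O(t^3)$. The terms containing $h_j$ are nonnegative for small $t$. For certain scalars $\alpha_i$,
$$p_i(A(t))(\xi\oplus0)=(v_i+O(t^2))\oplus(t\alpha_i+O(t^2)).$$
Because $g(X)v_i=0$, the term $p_i^*gp_i$ contributes
$$t^2\Big(\langle g_B''(b)v_i,v_i\rangle+2\operatorname{Re}\langle\alpha_ig_B'(b),v_i\rangle+g(B)|\alpha_i|^2\Big)+O(t^3).$$
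The bracket is at least $\langle g_B''(b)v_i,v_i\rangle-|\langle g_B'(b),v_i\rangle|^2/g(B)$. Summing over $i$ and letting $t\to0$ gives (6). ∎

## 4. One quadratic inequality

**4.1. Main result.**

**Theorem 4.1.** *For a bounded quadric $g=1-a(X)$ over $\mathbb C$, the following are equivalent.*

1. *$a\succeq0$.*
2. *$\mathcal D_g$ is convex in each matrix size.*
3. *$f-f_\star\in M_{g,d+1}$ for all $d$ and all $f\in\operatorname{Sym}_{2d+1}$.*
4. *Every hermitian $f$ attains $f_\star$ on $\mathcal D_g$.*
5. *For some strictly redundant $S'$, possibly empty, the problem $(f,\{g\}\cup S')$ is finitely solvable for a dense set of $f\in\operatorname{Sym}_2$.*

*If $a$ has at least two negative eigenvalues, then $(f,\{g\}\cup S')$ is not finitely solvable for any nonconstant $f\in\operatorname{Sym}_1$ and any strictly redundant $S'$.*

That (1) implies the other conditions is the convex theory of [CKP12, HKM12]. The new parts are the converse and the last assertion.

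**4.2. Proof of Theorem 4.1.** The last term in (6) vanishes if $b$ satisfies $\operatorname{rank}\Lambda$ linear equations. It is therefore enough to find more than $\operatorname{rank}\Lambda$ dimensions in which the other terms have the wrong sign.

**Proposition 4.2.** *Let $S=\{g\}\cup S'$ be regular, with $0\in\mathcal D_S$ and $g(0)>0$. Let $f,g\in\operatorname{Sym}_2$ have quadratic parts $a'(X)$ and $-a(X)$, respectively. Suppose that $a[\beta]<0$ and $a'[\beta]<0$ for some $\beta\in\mathbb C^n$, and that*
$$\|f(X)+g(X)\|<g(0)/2\qquad(X\in\mathcal D_S^\infty).$$
*Then $(f,S)$ is not finitely solvable.*

*Proof.* Otherwise take $X,\xi,\Lambda$ from Proposition 3.1. We have
$$\langle g(X)\xi,\xi\rangle>-f_\star-g(0)/2\ge-f(0)-g(0)/2>0.$$
Since $g(X)\Lambda=0$, the vector $\xi$ is not in $\operatorname{Ran}\Lambda$. Hence $\mathcal K=\operatorname{Ran}\Lambda+\mathbb C\xi$ has dimension $\operatorname{rank}\Lambda+1$.

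For $u\in\mathcal K$ put $b_j=\beta_ju$. The linear map $u\mapsto\Lambda g_0'(b)$, formed with $B=0$, sends $\mathcal K$ into $\operatorname{Ran}\Lambda$. So it vanishes at some $u\ne0$. For this $u$, inequality (6) reads
$$-a[\beta]\,\langle\Lambda u,u\rangle\le a'[\beta]\,|\langle u,\xi\rangle|^2.$$
The left side is nonnegative and the right side is nonpositive. Thus $u$ is orthogonal to both $\operatorname{Ran}\Lambda$ and $\xi$, which forces $u=0$. ∎

*Proof of Theorem 4.1.* If $a\succeq0$, then $a(X)=\sum_i\ell_i^*\ell_i$ for linear forms $\ell_i$. This gives (1)⇒(2).

For (1)⇒(3) we recall the argument of [CKP12]. Suppose $p=f-f_\star$ lies outside the closed cone $M_{g,d+1}$. Choose a hermitian functional $L$ that is nonnegative on this cone and has $L(p)<0$. The form $L(v^*u)$ defines a Hilbert space from the polynomials of degree at most $d+1$. Let $V$ be the image of those of degree at most $d$, and let $A_j$ be left multiplication by $X_j$ compressed to $V$. For $v$ of degree at most $d$,
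$$\sum_i\|\ell_i(A)v\|^2\le L(v^*a(X)v)\le\|v\|^2.$$
So $A\in\mathcal D_g$. But $\langle p(A)1,1\rangle=L(p)<0$, a contradiction.

Assume (2). Averaging $A$ with $(2P-1)A(2P-1)$, for a projection $P$, shows that $\mathcal D_g$ is closed under compressions. Compressing to the span of the vectors $w(A)\xi$ with $\deg w\le\deg f$ preserves $\langle f(A)\xi,\xi\rangle$. Matrices of bounded size therefore suffice, and compactness gives (4).

Each of (3) and (4) implies (5). If (1) fails, then Proposition 4.2 applies to all $f\in\operatorname{Sym}_2$ near $-g$, for every strictly redundant $S'$. So (5) fails.

Finally, suppose $a$ has two negative eigenvalues. Choose $\beta,\beta'\in\mathbb C^n$ orthonormal for the hermitian form $-a[\,\cdot\,]$. With $B=0$,
$$b_j=\beta_ju_1+\beta_j'u_2\quad\Longrightarrow\quad g_B''(b)=u_1u_1^*+u_2u_2^*.\tag{8}$$
Suppose the problem is finitely solvable for a nonconstant $f\in\operatorname{Sym}_1$. Then $\Lambda\ne0$ by (5). Counting dimensions, there is a nonzero $(u_1,u_2)\in(\operatorname{Ran}\Lambda)^2$ with $\Lambda g_B'(b)=0$. The left side of (6) is then positive and the right side is zero, a contradiction. ∎

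**4.3. Examples.** Put $Z_1=X_1+iX_2$ and $Z_2=X_3+iX_4$.

**Example 4.3.** Let $n=2$, $Z=Z_1$, $0<q<1$, and
$$g=1-Z^*Z+qZZ^*.$$
On $\mathcal D_g^\infty$ we have $\|Z\|^2\le1+q\|Z\|^2$. So $g$ is a bounded quadric, $a$ has one negative eigenvalue, and $g\preceq1/(1-q)$ on $\mathcal D_g^\infty$.

On $\mathbb C^k$, with basis $e_0,\dots,e_{k-1}$, set $Ze_0=0$ and
$$Ze_j=\Big(\frac{1-q^{k-j}}{1-q}\Big)^{1/2}e_{j-1}\qquad(1\le j<k).$$
Then $g=\frac{1-q^k}{1-q}e_0e_0^*$. Hence $f=-g$ has $f_\star=-1/(1-q)$. By Proposition 4.2, no matrices attain this value.

**Example 4.4.** Let $n=4$, $0<q<1/2$, and
$$g=1-\sum_{j=1}^2\big(Z_j^*Z_j-qZ_jZ_j^*\big).$$
Here $\|Z_j\|^2\le1/(1-2q)$ on $\mathcal D_g^\infty$, and $a$ has two negative eigenvalues.

The objective $f=-X_1$ has $f_\star=-(1-2q)^{-1/2}$. An operator minimizer is $Z_j=(1-2q)^{-1/2}V_j^*$, where $V_1e_k=e_{2k}$ and $V_2e_k=e_{2k+1}$ on $\ell^2(\mathbb N_0)$, with $\xi=e_0$. By Theorem 4.1, no nonconstant linear objective has a matrix minimizer.

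Both examples extend to more variables by subtracting their squares from $g$. As $q\to0$ they tend to convex constraints, for which a single SDP is always exact.

## 5. Open sets of problems without finite convergence

**5.1. Main result.**

**Theorem 5.1.** *Assume one of the following.*

- *(a) $\mathbb K=\mathbb R$ or $\mathbb C$, $n\ge2$, $d\ge1$ and $e\ge18$.*
- *(b) $\mathbb K=\mathbb C$, $n\ge4$, $d\ge1$ and $e\ge2$.*
- *(c) $\mathbb K=\mathbb C$, $n\ge2$ and $d=e=2$.*

*Then there is a nonempty open set $\mathcal U\subseteq\operatorname{Sym}_d\times\operatorname{Sym}_e\times\operatorname{Sym}_2$ such that the following hold for every $(f,g,h)\in\mathcal U$, with $S=\{g,h\}$.*

1. *$M_S$ is archimedean, both constraints are strict at some scalar point, and $f^{(k)}\to f_\star$.*
2. *$f-f_\star\notin M_S$, and $f^{(k)}<f_\star$ for every $k$.*
3. *No tuple of matrices attains $f_\star$.*

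In particular, the flatness criterion of [PNA10, Theorem 2], which would produce a matrix minimizer, is never met on $\mathcal U$.

**5.2. Counting eigenvalues.** The rank count of §4 does not survive perturbations of higher degree. These add terms such as $\langle\Lambda w(X)b_j,b_k\rangle$ to (6). However small their coefficients, such terms can dominate $\langle\Lambda b_j,b_j\rangle$, because the eigenvalues of $\Lambda$ may have very different sizes. We therefore count one range of eigenvalues at a time. In the next lemma, $\eta$ does not depend on the rank.

**Lemma 5.2.** *For every $N\in\mathbb N$ and $\kappa\ge1$ there is $\eta>0$ with the following property. Let $\Gamma\succeq0$ be an operator of finite rank on $\mathcal H$ with $\|\Gamma\|\ge1/\kappa$, and let $\xi$ be a unit vector. Let $G,F_1,\dots,F_N:\mathcal H^2\to\mathcal H$ be linear, with $\|G\|\le\kappa$ and $\|F_i\|\le\eta$. Then*
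$$\|\Gamma^{1/2}u_1\|^2+\|\Gamma^{1/2}u_2\|^2\le\|\Gamma^{1/2}Gu\|^2+\sum_{i=1}^N\big(\|\Gamma^{1/2}F_iu\|^2+|\langle F_iu,\xi\rangle|^2\big)\tag{9}$$
*fails for some $u=(u_1,u_2)\in\mathcal H^2$.*

*Proof.* Put $\theta=1/(2\kappa^2)$. Choose $\nu\in\mathbb N$ with $(3/2)^\nu\ge5N$, and then $\eta$ with $N(1+\kappa)\eta^2\le\theta^\nu/2$. Suppose (9) holds for all $u$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the nonzero eigenvalues of $\Gamma$, followed by infinitely many zeros. Fix orthonormal eigenvectors for the nonzero ones. Let $E_s$ be spanned by the first $s$ of these, or by all of them if there are fewer than $s$. Thus $\|\Gamma^{1/2}v\|^2\le\lambda_{s+1}\|v\|^2$ for $v\perp E_s$.

Fix $s$ with $\lambda_s>0$, and put $s'=\lfloor3s/2\rfloor+1$ and $m=\lfloor s/(5N)\rfloor$. Impose on $u\in E_s^2$ the condition $Gu\perp E_{s'-1}$. If $m\ge1$, also impose $F_iu\perp E_m+\mathbb K\xi$ for all $i$. The number of linear equations is at most
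$$\tfrac32s+2Nm\le\tfrac32s+\tfrac25s<2s=\dim E_s^2,$$
so some unit vector $u$ satisfies them. Inserting it in (9) gives
$$\lambda_s\le\kappa^2\lambda_{s'}+N(1+\kappa)\eta^2\lambda_{m+1}\le\kappa^2\lambda_{s'}+\tfrac12\theta^\nu\lambda_{m+1}.\tag{10}$$
In the case $m=0$ we used $|\langle F_iu,\xi\rangle|^2\le\eta^2\le\kappa\eta^2\lambda_1$.

Define $s_0=1$ and $s_{i+1}=(s_i)'$. We claim that
$$\lambda_{s_{i+1}}\ge\theta\lambda_{s_i}\qquad(i\ge0).$$
Assume this for all indices below $i$, so that $\lambda_{s_i}>0$, and apply (10) with $s=s_i$. Let $j=\max(i-\nu,0)$. Then $s_j\le m+1$: this is clear if $j=0$, and otherwise $s_j\le(2/3)^\nu s_i\le s_i/(5N)$. Hence
$$\lambda_{m+1}\le\lambda_{s_j}\le\theta^{-\nu}\lambda_{s_i}.$$
Now (10) gives $\lambda_{s_i}/2\le\kappa^2\lambda_{s_{i+1}}$, which proves the claim. So all $\lambda_{s_i}$ are positive, contradicting the finite rank of $\Gamma$. ∎

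**5.3. A real model in two variables.** Over $\mathbb R$, a strictly feasible quadratic inequality with bounded solution set has $a\succ0$. So a different model is needed. We use one variable to split the space into five blocks. The off-diagonal blocks of a second variable then take the role of the operators $Z_j$ in Example 4.4.

Write $J=X_1$ and $Y=X_2$. Let $\pi(x)=\prod_{k=0}^4(x-k)$, and let $r_0,\dots,r_4$ be the Lagrange polynomials for the nodes $0,\dots,4$. Subscripts are read modulo 5. Put
$$Z_{ik}=r_i(J)\,Y\,r_k(J),\qquad\gamma_1=\gamma_2=-1,\qquad\gamma_0=\gamma_3=\gamma_4=20,$$
and, for $K\ge1$,
$$\mathsf g=1-K\pi(J)^2-\sum_{i,k}\gamma_{i-k}Z_{ik}^*Z_{ik}-\sum_{j>2}X_j^2.\tag{11}$$
This polynomial has real coefficients and degree at most 18.

**Lemma 5.3.** *For large $K$, the polynomial $\mathsf g$ is a model, with $\rho$ independent of $K$. If $\mathsf g(X)\succeq-1$, then $J$ has spectral projections $\chi_0,\dots,\chi_4$ with sum 1 such that*
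$$\|r_k(J)-\chi_k\|=O(K^{-1/2}),\tag{12}$$
*uniformly in $X$.*

*Proof.* Suppose $\mathsf g(X)\succeq-1$, and let $\mu=\max\|Z_{ik}\|^2$. Since $Z_{ik}^*=Z_{ki}$, this maximum is attained at a pair with $\gamma_{i-k}=20$. Exactly ten pairs have $\gamma_{i-k}=-1$. Hence $20\mu\le2+10\mu$, so $\mu\le1/5$. Consequently $K\pi(J)^2\preceq4$, and $X_j^2\preceq4$ for $j>2$. Also $Y=\sum_{i,k}Z_{ik}$ is bounded independently of $K$.

The spectrum of $J$ lies within $O(K^{-1/2})$ of $\{0,\dots,4\}$. Let $\chi_k$ be the spectral projection for the part near $k$. This gives (12).

Take the center $C=(\sum_kk\chi_k,0,\dots,0)$, and put $E=J-C_1$. Then $\|E\|=O(K^{-1/2})$ and $J_{[t]}=C_1+tE$. On $\operatorname{Ran}\chi_k$,
$$K\pi(J_{[t]})^2=t^2KE^2\prod_{l\ne k}(k-l+tE)^2,$$
where $KE^2$ is bounded independently of $K$. Moreover $Z_{ik}(X_{[t]})=t\,r_i(J_{[t]})Yr_k(J_{[t]})$, and $\|J_{[t]}-J\|=(1-t)\|E\|$. It follows that
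$$\mathsf g(X_{[t]})-t^2\mathsf g(X)=1-t^2+O\big((1-t)K^{-1/2}\big),$$
which gives (2) for large $K$. Finally, $\mathsf g(0)=1$. ∎

**5.4. Proof of Theorem 5.1.** Let $\mathsf g$ be the model (11) in case (a), the quadric of Example 4.4 in case (b), and the quadric of Example 4.3 in case (c). Choose $h_0$ as in Lemma 2.5. By that lemma and Proposition 2.4, it suffices to find an objective $f_0$ such that no problem near $(f_0,\mathsf g,h_0)$ is finitely solvable.

In case (c), take $f_0=-\mathsf g$. The feasible sets of nearby problems have a common bound, so all hypotheses of Proposition 4.2 persist under small perturbations. This settles (c).

In cases (a) and (b), take $f_0=X_2$. Write $f=f_0+\tilde f$ and $g=\mathsf g+\tilde g$, where all coefficients of $\tilde f$, $\tilde g$ and $h-h_0$ are at most $\varepsilon$ in modulus. In case (a) we first choose $K$ large and then $\varepsilon$ small. Suppose the problem is finitely solvable, and take $X,\xi,\Lambda$ from Proposition 3.1.

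All constants below are independent of $K$, $\varepsilon$, $X$ and $\Lambda$. This is possible in case (a) because $\|X\|\le\rho$ and because our directions $U$ and $b$ have zero $J$-component. The term $K\pi(J)^2$ then contributes nothing to (4) or (5).

*Step 1: a lower bound on $\|\Lambda\|$.* Apply (5) with $U_2=\xi\xi^*$ and $U_j=0$ for $j\ne2$. The left side is $1+O(\varepsilon)$. The operator $Dg(X)[U]$ is a sum of boundedly many rank one operators of bounded norm, so the right side is $O(\|\Lambda\|)$. Hence $\|\Lambda\|$ is bounded below by a positive constant.

*Step 2: the perturbation terms.* Call a function of $u\in\mathcal H^2$ *negligible* if it is bounded above by
$$\sum_{i=1}^N\big(\|\Lambda^{1/2}F_iu\|^2+|\langle F_iu,\xi\rangle|^2\big),$$
where $N$ depends only on $n,d,e$, and the $F_i$ are linear maps of norm $O(\varepsilon^{1/2}+K^{-1/2})$. In case (b), omit $K^{-1/2}$. We write $\mathcal E(u)$ for any such function.

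Let $B$ be one of finitely many fixed scalar points with $\mathsf g(B)=1$. For small $\varepsilon$ we have $B\in\mathcal D_S$ and $g(B)\ge1/2$. By (4) and the Cauchy–Schwarz inequality,
$$|\operatorname{tr}(\Lambda\tilde g_B''(b))|+|\langle\tilde f_B''(b)\xi,\xi\rangle|\le O(\varepsilon)\sum_{w,j}\big(\|\Lambda^{1/2}w(X)b_j\|^2+|\langle w(X)b_j,\xi\rangle|^2\big),$$
where $w$ runs over the words of length at most $\max(d,e)$. Suppose $b$ depends linearly on $u$, with norm $O(\|u\|)$. Since $f_0$ is linear, (6) becomes
$$\operatorname{tr}\big(\Lambda\,\mathsf g_B''(b)\big)\le2\|\Lambda^{1/2}g_B'(b)\|^2+\mathcal E(u).\tag{13}$$

*Step 3: case (b).* Take $B=0$ and $b$ as in (8). Then (13) is an inequality of the form (9), with $\Gamma=\Lambda$ and $Gu=\sqrt2\,g_B'(b)$. The constants $\kappa$ and $N$ do not depend on $\varepsilon$. For small $\varepsilon$ this contradicts Lemma 5.2.

*Step 4: case (a).* Use the five points $B^i=(i,0,\dots,0)$, for $0\le i\le4$. Let $b$ have $Y$-component $v$ and all other components zero. Abbreviate $r_k(J)$ to $r_k$. For the tuple $A(t)$ of §3.1 with $B=B^i$,
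$$Z_{lk}(A(t))=\begin{bmatrix}Z_{lk}&t\delta_{ik}\,r_lv\\ t\delta_{il}\,v^*r_k&0\end{bmatrix}.$$
Therefore
$$\mathsf g_{B^i}''(b)=-\sum_k\gamma_{i-k}\,r_kvv^*r_k,\qquad\mathsf g_{B^i}'(b)=-r_i\sum_l\gamma_{l-i}\,Yr_l^2v.\tag{14}$$

At the point $B^i$, choose $v=\chi_{i-1}u_1+\chi_{i-2}u_2$, and let $G_iu$ be the resulting vector $g_{B^i}'(b)$. By (12) and (14), we have $\|G_i\|=O(1)$ and $\|(1-\chi_i)G_i\|=O(\varepsilon+K^{-1/2})$. Hence
$$\|\Lambda^{1/2}G_iu\|^2\le2\|\Lambda^{1/2}\chi_iG_iu\|^2+\mathcal E(u).$$

Note that $\chi_kv=0$ whenever $\gamma_{i-k}=20$. So (12), (14) and the inequality $\|x+y\|^2\ge\frac12\|x\|^2-\|y\|^2$ give
$$\operatorname{tr}\big(\Lambda\,\mathsf g_{B^i}''(b)\big)\ge\tfrac12\|\Lambda^{1/2}\chi_{i-1}u_1\|^2+\tfrac12\|\Lambda^{1/2}\chi_{i-2}u_2\|^2-\mathcal E(u).$$

Insert both estimates in (13) and sum over $i$. With $\Gamma=\sum_k\chi_k\Lambda\chi_k$, the result is
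$$\|\Gamma^{1/2}u_1\|^2+\|\Gamma^{1/2}u_2\|^2\le8\Big\|\Gamma^{1/2}\sum_i\chi_iG_iu\Big\|^2+\mathcal E(u).$$

The operator $\Gamma$ has finite rank, and $\Lambda\preceq5\Gamma$ by the Cauchy–Schwarz inequality. Hence $\|\Gamma\|$ is bounded below, and $\Lambda$ may be replaced by $5\Gamma$ in the bound for $\mathcal E(u)$. We again obtain (9), with $\kappa$ and $N$ independent of $K$ and $\varepsilon$. For large $K$ and small $\varepsilon$ this contradicts Lemma 5.2. ∎

## 6. Concluding remarks

Among bounded complex quadrics, the conclusions of [CKP12] characterize convexity. For nonconvex problems in two or more noncommuting variables, a random perturbation of the data cannot be relied on to make the hierarchy terminate.

Our statements about certificates concern the given constraints, together with strictly redundant ones. A redundant but *tight* inequality can restore a certificate for a particular objective. In Example 4.3, adding the valid constraint $\frac1{1-q}-ZZ^*\succeq0$ gives
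$$\tfrac1{1-q}-g=Z^*Z+q\big(\tfrac1{1-q}-ZZ^*\big).$$
The absence of matrix optimizers, on the other hand, does not depend on how the feasible set is described.

The convex sets approached in §4.3 are balls of non-self-adjoint operators. We do not know whether the ball $\sum_jX_j^2\preceq1$ of [CKP12] is also a limit of constraints occurring in open sets without finite convergence. Such constraints would need degree at least three, since small quadratic perturbations of this ball are convex. We also do not know the least constraint degree for which Theorem 5.1 holds over $\mathbb R$.

## References

[AKG+23] M. Araújo, I. Klep, A.J.P. Garner, T. Vértesi, and M. Navascués. First-order optimality conditions for non-commutative optimization problems. arXiv:2311.18707.

[Cha26] A. Chaturvedi. No finite NPA level characterizes the complete quantum set in the simplest Bell scenario. arXiv:2607.14569.

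[CKP12] K. Cafuta, I. Klep, and J. Povh. Constrained polynomial optimization problems with noncommuting variables. *SIAM J. Optim.*, 22:363–383, 2012.

[DHM07] H. Dym, J.W. Helton, and S. McCullough. Irreducible noncommutative defining polynomials for convex sets have degree four or less. *Indiana Univ. Math. J.*, 56, 2007.

[EHKM18] E. Evert, J.W. Helton, I. Klep, and S. McCullough. Extreme points of matrix convex sets, free spectrahedra, and dilation theory. *J. Geom. Anal.*, 28:1373–1408, 2018.

[FKM+25] M. Fanizza, L. Kroell, A. Mehta, C. Paddock, D. Rochette, W. Slofstra, and Y. Zhao. The NPA hierarchy does not always attain the commuting operator value. arXiv:2510.04943.

[HKM12] J.W. Helton, I. Klep, and S. McCullough. The convex Positivstellensatz in a free algebra. *Adv. Math.*, 231:516–534, 2012.

[HM04] J.W. Helton and S. McCullough. A Positivstellensatz for non-commutative polynomials. *Trans. Amer. Math. Soc.*, 356:3721–3737, 2004.

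[JKV26] A. Jindal, I. Klep, and J. Volčič. Noncommutative rational Positivstellensätze with operator coefficients. arXiv:2611.17493.

[LS12] T.A. Loring and T. Shulman. Noncommutative semialgebraic sets and associated lifting problems. *Trans. Amer. Math. Soc.*, 364:721–744, 2012.

[MSZ23] A. Mehta, W. Slofstra, and Y. Zhao. Positivity is undecidable in tensor products of free algebras. arXiv:2312.05617.

[Nie14] J. Nie. Optimality conditions and finite convergence of Lasserre's hierarchy. *Math. Program.*, 146:97–121, 2014.

[Pak26] A. Pakhunov. No finite level of the NPA hierarchy is exact for the doubly-tilted CHSH functional near the critical tilt. arXiv:2607.13762.

[PNA10] S. Pironio, M. Navascués, and A. Acín. Convergent relaxations of polynomial optimization problems with noncommuting variables. *SIAM J. Optim.*, 20:2157–2180, 2010.

[Sha97] A. Shapiro. First and second order analysis of nonlinear semidefinite programs. *Math. Program.*, 77:301–320, 1997.
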